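# Optimality of extrapolated mirror descent in every norm for large ill-conditioned multi-cluster games under restricted strong monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how geometry governs the cost of Nash equilibrium seeking in multi-cluster games. Each strategy lies in $\mathbb R^d$ with an arbitrary norm, and the pseudo-gradient is Lipschitz and restricted strongly monotone in that norm, with condition number $\kappa$. The number of agents and the dimension of the aggregate are unrestricted. Let $\Theta$ be the least quadratic growth constant of a $1$-strongly convex distance-generating function. For every norm and every $\kappa\ge Cd^4\ln^3(2d)$, the number of gradient rounds needed for a small relative error $\varepsilon$ is $\kappa\Theta\ln(1/\varepsilon)$, up to universal constants. Restarted mirror descent with gradient extrapolation attains this order. No randomized algorithm improves it, even with two clusters. Under full strong monotonicity, the worst case over all norms and dimensions is shown to have order $\kappa^2\ln(1/\varepsilon)$. Under the restricted condition it is at least $\exp(c\kappa^{1/3})$.

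## 1. Introduction

In a multi-cluster game, agents cooperate inside clusters and the clusters compete. Multi-cluster aggregative games (MAGs), in which the interaction passes through an aggregate, were studied by Chen and Yi (2023) with a Euclidean gradient method. Zhu et al. (2026) proposed to seek the Nash equilibrium (NE) by mirror descent with gradient extrapolation, so that each agent can fit a distance-generating function to its own geometry. They proved an $\mathcal O(1/k)$ rate under restricted strong monotonicity and left faster convergence open. Their proposal raises two basic questions. How much can the best distance-generating function achieve in a given geometry? Could an algorithm of another kind do better?

For the Euclidean norm the answers are known. Gradient extrapolation (Malitsky and Tam, 2020; Kotsalis et al., 2022) needs $\mathcal O(\kappa\ln(1/\varepsilon))$ evaluations, and this is optimal (Zhang et al., 2022). In other norms, the bounds for mirror methods contain a further geometric factor (Nemirovski, 2004; Juditsky and Nemirovski, 2011).

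For online learning, Srebro et al. (2011) used martingale type and the renorming method of Pisier (1975) to show that mirror descent is nearly optimal in general geometries. That is the closest earlier result. An online adversary, however, chooses a new loss in every round. A game is one fixed Lipschitz mapping, which an algorithm may probe anywhere. Lower bounds for fixed smooth problems are known in particular spaces, such as $\ell_p$ and Schatten spaces (Guzmán and Nemirovski, 2015; d'Aspremont et al., 2018; Diakonikolas and Guzmán, 2020). When the feasible set and the smoothness are measured in different norms, the usual mirror rates can be beaten (Loginov et al., 2026).

The idea here is that a population can replace the online adversary. Each agent carries one sample path of a martingale that obstructs the existence of a better distance-generating function. A two-cluster game then releases these paths one sign per round. The contributions are as follows, and Table 1 compares them with earlier work.

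- For every norm on $\mathbb R^d$ and $\kappa\ge Cd^4\ln^3(2d)$, the complexity under restricted strong monotonicity has order $\kappa\Theta\ln(1/\varepsilon)$ (Theorem 3). Theorems 1 and 2 also give bounds for smaller $\kappa$, through a scale-dependent version of $\Theta$.
- Under full strong monotonicity, the worst case over all norms has order $\kappa^2\ln(1/\varepsilon)$, and quadratic distance-generating functions attain it (Theorem 4). So the Euclidean improvement from $\kappa^2$ to $\kappa$ does not extend to general norms.
- Passing from full to restricted strong monotonicity is free in the Euclidean norm. In the maximum norm and high dimension, it raises the complexity to at least $\exp(c\kappa^{1/3})$ (Section 5).

The upper bounds adapt standard arguments, and the main novelty lies in the lower bounds. These count gradient rounds and allow arbitrarily many agents and an aggregate of any dimension. They make no claim about aggregates of fixed low dimension.

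**Table 1.** Results on the efficiency of mirror methods.

| Literature | Problem | Norm | Upper bound | Lower bound |
|---|---|---|---|---|
| Zhu et al. (2026) | Restricted, MAG | Euclidean | Error $\mathcal O(1/k)$ | None |
| Kotsalis et al. (2022); Zhang et al. (2022) | Strongly monotone | Euclidean | $\kappa\ln(1/\varepsilon)$ | Matching |
| Srebro et al. (2011) | Online learning | General | Regret | Nearly matching |
| Theorem 3 | Restricted, large $\kappa$ | Each norm | $\kappa\Theta\ln(1/\varepsilon)$ | Matching |
| Theorem 4 | Strongly monotone | Worst norm | $\kappa^2\ln(1/\varepsilon)$ | Matching |

*Notations:* $\|\cdot\|$ is an arbitrary norm on $\mathbb R^d$, with dual $\|\cdot\|_*$. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$, and $y_+=\max\{y,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ is equality up to such constants. The second difference of $\phi$ is $\Delta_z\phi(x)=\frac12(\phi(x+z)+\phi(x-z))-\phi(x)$.

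## 2. Problem Formulation

### 2.1 Multi-cluster Games

There are $m$ agents in $h$ clusters. Agent $j$ chooses $x_j$ in a compact convex set $\Omega_j\subset\mathbb R^d$. Profiles $\mathbf x\in\Omega=\prod_j\Omega_j$ carry the norm $\|\mathbf x\|^2=\sum_j\|x_j\|^2$.

Cluster $l$ minimizes the sum $f^l$ of its members' costs $f_j(x_j,\psi(\mathbf x))$ over its members' strategies $x^l$. The aggregate $\psi(\mathbf x)=\sum_jA_jx_j$ may have any dimension. The choice $A_j=I$ gives the model of Zhu et al. (2026), and $\psi(\mathbf x)=\mathbf x$ gives general multi-cluster games. The pseudo-gradient is $F=(\nabla_{x^l}f^l)_l$.

**Assumption 1.** Each $f^l$ is convex and differentiable in $x^l$.

**Assumption 2.** $\|F(\mathbf x)-F(\mathbf x')\|_*\le L\|\mathbf x-\mathbf x'\|$ on $\Omega$.

An NE $\mathbf x^*$ then exists. It is characterized by $\langle F(\mathbf x^*),\mathbf x-\mathbf x^*\rangle\ge0$ on $\Omega$.

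**Assumption 3.** $\langle F(\mathbf x)-F(\mathbf x^*),\mathbf x-\mathbf x^*\rangle\ge\mu\|\mathbf x-\mathbf x^*\|^2$ on $\Omega$, with $\mu>0$.

Put $\kappa=L/\mu$. The Bregman condition of Zhu et al. (2026) implies Assumption 3. The form above is used because it does not presuppose a distance-generating function. The game is *strongly monotone* if the inequality holds for every pair of profiles.

**Definition 1.** A convex function $\phi:\mathbb R^d\to\mathbb R$ is *$(\theta,\delta)$-admissible* if, for all $x,z$,

$$0\le\phi(x)\le\tfrac\theta2\|x\|^2,\qquad \Delta_z\phi(x)\ge\tfrac12\big(\|z\|^2-\delta\|x\|^2\big).\tag{1}$$

Let $\Theta(\delta)$ be the infimum of the possible $\theta$. Put $\Theta=\Theta(0)$, and let $\Theta^*$ be the same constant for the dual norm.

For $\delta=0$, the second condition in (1) is $1$-strong convexity. Taking $x=0$ and using John's ellipsoid gives $1\le\Theta(\delta)\le\Theta\le d$. Likewise $\Theta^*\le d$.

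### 2.2 Information Model

An algorithm knows the norm, the clusters, the sets $\Omega_j$, the constants $L,\mu$, a point $\mathbf z_0\in\Omega$ and a bound $R_0\ge\|\mathbf z_0-\mathbf x^*\|$. In one *round* it evaluates $F$ at up to $m$ feasible profiles, so every agent may use its own estimate of the profile. Communication, computation and randomization are free.

Let $\mathcal N(\kappa,\varepsilon)$ be the least number of rounds in which some algorithm, for every game satisfying Assumptions 1–3, returns a point of $\Omega$ within $\varepsilon R_0$ of $\mathbf x^*$ with probability at least $1/2$. The norm on $\mathbb R^d$ is fixed, while $m$ and $h$ are arbitrary. Define $\mathcal N_{\rm mon}(\kappa,\varepsilon)$ in the same way for strongly monotone games.

## 3. Algorithm Design

Algorithm 1 uses the extrapolated mirror step of Kotsalis et al. (2022) and Zhu et al. (2026) with constant parameters. As in the restart schemes of Juditsky and Nemirovski (2011), the distance-generating function is periodically recentered.

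**Algorithm 1.** Choose a $(\theta,\delta)$-admissible $\phi$. Let $\alpha=1/(4L)$ and $k_0=\lceil20\kappa\theta\rceil$. In epoch $s=0,1,\dots$, with center $\mathbf z=\mathbf z_s$, agent $j$ proceeds as follows.

*Initialization:* $x_{j,0}=z_j$ and $p_{j,0}=0$.

*Iteration:* For $0\le k<k_0$, obtain its block of an estimate $\tilde F_k$ of $F(\mathbf x_k)$, with $\tilde F_{-1}=\tilde F_0$. Compute

$$x_{j,k+1}\in\operatorname*{argmin}_{x\in\Omega_j}\big\{\langle\alpha(2\tilde F_{j,k}-\tilde F_{j,k-1})-p_{j,k},x\rangle+\phi(x-z_j)\big\}.\tag{2}$$

Let $p_{j,k+1}\in\partial\phi(x_{j,k+1}-z_j)$ be a subgradient that satisfies the optimality condition of (2).

*Restart:* $\mathbf z_{s+1}=k_0^{-1}\sum_{k=1}^{k_0}\mathbf x_k$.

**Remark 1.** Step (2) is local. In the networked setting of Zhu et al. (2026), $\tilde F_k$ is obtained by averaging strategies over the inter-cluster network and then gradients over the intra-cluster networks. Averaging converges geometrically under their assumptions, so the number of exchanges per round is logarithmic in the required precision.

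## 4. Complexity Analysis

### 4.1 Preliminary Results

The obstruction to an admissible function is a weak form of a dyadic martingale.

**Definition 2.** A *tree of depth $n$* consists of finitely valued random vectors $v_1,\dots,v_n,M\in\mathbb R^d$ and random signs $\eta_1,\dots,\eta_n$ such that, for every $i$:

- $\eta_i$ is uniform and independent of $(v_1,\eta_1,\dots,v_{i-1},\eta_{i-1},v_i)$;
- $\mathbb E[\eta_iM\mid v_i]=v_i$.

Write $\sigma_i^2=\mathbb E\|v_i\|^2$. The tree is *normalized* if $\mathbb E\|M\|^2=1$.

Jensen's inequality gives $\sigma_i^2\le\mathbb E\|M\|^2$. The first lemma is a finite-horizon version of the construction of Pisier (1975).

**Lemma 1.** *For $0<\delta\le1/2$, there is a normalized tree of depth at most $\Theta(\delta)/\delta$ with $\min_i\sigma_i^2\ge\delta/4$ and $\sum_i\sigma_i^2\ge\Theta(\delta)/4$.*

**Proof.** Let $\theta=\Theta(\delta)/2$ and $n=\lceil\theta/\delta\rceil\le2\theta/\delta$. Suppose that every tree of depth at most $n$ satisfies $\sum_i\sigma_i^2\le\theta\,\mathbb E\|M\|^2$. For $0\le k\le n$, define

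$$\phi_k(x)=\inf\Big\{\theta\,\mathbb E\|M\|^2-\sum_{i\le k}\sigma_i^2\Big\}$$

over trees of depth $k$ with $\mathbb EM=x$. Then $0\le\phi_k\le\theta\|\cdot\|^2$, where the upper bound comes from $M=x$ and $v_i=0$. A mixture of two trees is a tree, so $\phi_k$ is convex.

Given trees with means $x+z$ and $x-z$, choose between them by a new first sign, with new first vector $z$. The result is a tree with mean $x$. Hence

$$\tfrac12\big(\phi_k(x+z)+\phi_k(x-z)\big)\ge\phi_{k+1}(x)+\|z\|^2 .$$

Summing over $k<n$ shows that $\phi=\frac1{2n}\sum_{k<n}\phi_k$ satisfies $\Delta_z\phi(x)\ge\frac12(\|z\|^2-\frac\theta n\|x\|^2)$. So $\phi$ is $(\theta,\delta)$-admissible, which contradicts $\theta<\Theta(\delta)$.

Therefore some normalized tree of depth at most $n$ has $\sum_i\sigma_i^2>\theta$. Delete the pairs $(v_i,\eta_i)$ with $\sigma_i^2<\delta/4$. This leaves a tree and removes at most $n\delta/4\le\theta/2$ from the sum. $\blacksquare$

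In dimension $d$, very small scales do not matter.

**Lemma 2.** $\Theta\le480\,\Theta\big(1/(128d^4)\big)$.

**Proof.** Put $D=d^2$ and $\beta=1/(2D)$, and let $\phi$ be $(\theta,\beta^2/32)$-admissible. Matrices carry the operator norm. Let $A$ be a random matrix with density proportional to $(1+\|A-I\|)^{-2D-2}$.

The variable $r=\|A-I\|$ has density proportional to $r^{D-1}(1+r)^{-2D-2}$, so $\mathbb Er^2=1$. Thus $\mathbb E\|A\|^2\le4$, and $\mathbb EA=I$ by symmetry. The convex function $\tilde\phi(x)=\mathbb E\phi(Ax)$ satisfies $0\le\tilde\phi\le2\theta\|\cdot\|^2$ and

$$\Delta_z\tilde\phi(x)\ge\tfrac12\big(\|z\|^2-\tfrac18\beta^2\|x\|^2\big)\ge\tfrac14\|z\|^2\quad\text{if }\|z\|\ge\tfrac12\beta\|x\|.\tag{3}$$

Let $\|B-I\|\le\beta$. Then $1+\|AB-I\|\le(1+\beta)(1+\|A-I\|)$ and $|\det B|^{-d}\le(1-\beta)^{-D}\le2$. So the density of $AB$ is at most $2e^2<15$ times that of $A$. Second differences of $\phi$ are nonnegative, and therefore

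$$\Delta_{Bu}\tilde\phi(Bx)\le15\,\Delta_u\tilde\phi(x).\tag{4}$$

Now let $0<\|u\|<\beta\|x\|/2$. Choose an integer $q$ such that $z=qu/2$ has norm between $\beta\|x\|/2$ and $\beta\|x\|$. Choose $\xi$ with $\langle\xi,x\rangle=1$ and $\|\xi\|_*=1/\|x\|$.

For $|i|<q$, apply (4) to $B=I+\frac i2u\xi^\top$. Here $Bx=x+iu/2$ and $Bu=tu$ with $t\ge1/2$. By convexity, $\Delta_{u/2}\tilde\phi(x+iu/2)\le15\Delta_u\tilde\phi(x)$. With (3), this gives

$$\frac{q^2\|u\|^2}{16}\le\Delta_z\tilde\phi(x)=\sum_{|i|<q}(q-|i|)\,\Delta_{u/2}\tilde\phi\Big(x+\frac{iu}2\Big)\le15q^2\Delta_u\tilde\phi(x).$$

Hence $120\tilde\phi$ is $(480\theta,0)$-admissible. $\blacksquare$

The next lemma supplies the interaction between the two clusters. It is a chain with dead zones, a device used for minimization by Woodworth and Srebro (2016) and Carmon et al. (2020). Summing its blocks would multiply the Lipschitz constant by their number, and a plain soft maximum would lose a logarithm. A slowly varying bias avoids both losses.

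Let $n\ge2$ and $\lambda=2\ln(2n)$. Partition $\{1,\dots,T\}$ into consecutive blocks $B_1,\dots,B_n$, each with at least $54\lambda^3$ elements. Put $V_i=B_{i-1}\cup B_i$, with $B_0=\emptyset$. On $\mathbb R^T$, use the mutually dual norms

$$\|a\|_{\infty,2}=\max_i|a_{B_i}|,\qquad\|a\|_{1,2}=\sum_i|a_{B_i}|.$$

Let $\tau(y)=\min\{3,4y-1\}$ and $\chi(y)=\min\{1,(y-1)_+\}$. With the conventions $a_0=b_0=1$ and $u_0=1$, define

$$\rho_t(a,b)=\big(\tau(\max\{b_{t-1},b_t\})-a_t\big)_+,\qquad u_i(b)=\frac1{\#B_i}\sum_{t\in B_i}\chi(b_t),$$

$$q_i(b)=\min\{u_{i-1}(b),1-u_i(b)\},\qquad\Psi(a,b)=\ln\sum_{i=1}^n\exp\Big(\sqrt{1+|\rho_{V_i}(a,b)|^2}+\lambda q_i(b)\Big).$$

The function $\Psi$ is convex and continuously differentiable in $a$. Write $G=-\nabla_a\Psi$.

**Lemma 3.** *The following statements hold.*

1. *$\|G\|_{1,2}\le2$, and $G$ is $C$-Lipschitz in $(a,b)$ from $\|\cdot\|_{\infty,2}$ to $\|\cdot\|_{1,2}$.*
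2. *$G_t\ge0$, and $G_t(a,b)=0$ if $a_t\ge3$.*
3. *If $u_n(a)\le1/2$, then $|G(a,b)|_1+|G(b,a)|_1\ge1/3$ for every $b$.*
4. *If $|a_{t'}|,|b_{t'}|<1/5$ for all $t'\ge t$, then $\Psi(a,b)$ is unchanged when the coordinates after $t$ are set to zero.*

**Proof.** Let $p$ be the probability vector proportional to the exponentials in $\Psi(a,b)$. Then

$$G=\sum_ip_i\,\frac{\rho_{V_i}}{\sqrt{1+|\rho_{V_i}|^2}},\tag{5}$$

where $\rho_{V_i}$ is extended by zero. This gives statement 2 and the bound on $G$. Statement 4 holds because $\rho_{t'}=\chi(b_{t'})=0$ for $t'>t$.

Suppose that $a$ and $b$ move by at most $\nu$ in $\|\cdot\|_{\infty,2}$. Then each $\rho_{V_i}$ moves by at most $15\nu$, and each $\lambda q_i$ by at most $\nu$. The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, and $y\mapsto y/\sqrt{1+|y|^2}$ is $1$-Lipschitz. So statement 1 follows from (5).

For statement 3, let $E=\{i:|\rho_{V_i}(a,b)|\ge1\}$. Define $E'$ and $p'$ with $a,b$ interchanged. By (5), it suffices to show that $p(E)+p'(E')\ge1/2$.

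Suppose first that $|\rho_{V_i}(a,b)|\ge3\lambda$ for some $i$. The corresponding exponential is at least $e^{3\lambda}$, while those outside $E$ sum to at most $ne^{\sqrt2+\lambda}\le e^{3\lambda}$. So $p(E)\ge1/2$. The same argument applies to $(b,a)$.

It remains to treat the case in which all these residuals are below $3\lambda$. If $\chi(b_t)>\chi(a_t)$, then $b_t>1$ and $a_t<2$, so $\rho_t(a,b)>1$. Each block thus has at most $9\lambda^2$ such indices, and likewise with $a,b$ interchanged. It follows that $|u_i(a)-u_i(b)|\le1/(6\lambda)$.

Let $w^a$ and $w^b$ be the softmax vectors of $\lambda q(a)$ and $\lambda q(b)$. Then $|w^a-w^b|_1\le1/6$. The factor $\exp\sqrt{1+|\rho_{V_i}|^2}$ is larger on $E$ than outside $E$, so $p(E)\ge w^b(E)$. Similarly $p'(E')\ge w^a(E')$. Hence

$$p(E)+p'(E')\ge w^a(E\cup E')-1/6.\tag{6}$$

Every $i$ with $q_i(a)>0$ belongs to $E\cup E'$. Indeed, there are $t_1\in B_{i-1}$ (or $t_1=0$ if $i=1$) and $t_2\in B_i$ with $a_{t_1}\ge1$ and $a_{t_2}<2$. Suppose that $i\notin E\cup E'$. For $t\in V_i$, the inequality $a_{t-1}\ge1$ and $\rho_t(b,a)<1$ force $b_t>2$. Then $\rho_t(a,b)<1$ forces $a_t>2$. Induction from $t_1$ gives $a_{t_2}>2$, a contradiction.

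Finally, the first $i$ with $u_i(a)\le1/2$ has $q_i(a)\ge1/2$, so $e^{\lambda q_i(a)}\ge2n$. The indices with $q_i(a)=0$ contribute at most $n$ in total. Therefore $w^a(E\cup E')\ge2/3$, and (6) finishes the proof. $\blacksquare$

The central step turns any tree into a hard game.

**Lemma 4.** *Suppose that a normalized tree of depth $n_0\ge1$ satisfies $\kappa\min_i\sigma_i^2\ge C\ln^3(2n_0)$. If $\kappa\ge C\Theta^*$ and $\varepsilon\le c$, then*

$$\mathcal N(\kappa,\varepsilon)\ge c\,\kappa\Big(\sum_{i\le n_0}\sigma_i^2\Big)\ln\frac1\varepsilon .$$

*The bound holds already for games with two clusters.*

**Proof.** Put $K=\kappa/C_1$, where the universal constant $C_1$ is fixed in Step 3. Let $S=\lfloor\log_2(1/(200\varepsilon))\rfloor$ and $r_s=2^{-s}$ for the *stages* $s=1,\dots,S$.

*Step 1: random data.* Let $n=n_0+1$. Append a fixed unit vector $v_n$ and an independent sign $\eta_n$, and replace $M$ by $M+\eta_nv_n$. This is a tree with $\sigma_n=1$ and $\mathbb E\|M\|^2\le4$.

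Let $k_i$ be the largest odd integer not exceeding $K\sigma_i^2$. By hypothesis, $k_i\ge K\sigma_i^2/2\ge54\lambda^3$. Take blocks $B_i$ of these sizes, and put $T_0=\sum_{i<n}k_i$.

Independently of the tree and of each other, draw strings $Y_i$ uniformly from the sign strings on $B_i$ with positive sum. Put $\omega_{B_i}=\eta_iY_i$. Given $v_1,\dots,v_i$ and the earlier strings, $\omega_{B_i}$ is uniform on all sign strings.

Choose $v_i^*$ as a function of $v_i$ with $\|v_i^*\|_*=\|v_i\|$ and $\langle v_i^*,v_i\rangle=\|v_i\|^2$. For $t\in B_i$, set $\xi_t=\omega_tv_i^*/\sigma_i$. A sum of $k$ independent signs has mean modulus at least $\sqrt{k/3}$. Therefore

$$\mathbb E\xi_t=0,\qquad\mathbb E\Big\|\sum_{t\in B_i}w_t\xi_t\Big\|_*^2=|w|^2,\qquad\mathbb E\langle\xi_t,M\rangle\ge\frac{\sigma_i}{\sqrt{3k_i}}\ge\frac1{\sqrt{3K}}.\tag{7}$$

Each cluster has $N$ agents. In this proof, squared norms and pairings on $(\mathbb R^d)^N$ are averages over the $N$ components. Multiplying the costs by $N$ restores the convention of Section 2 with the same $L$ and $\mu$.

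Take an independent copy of the above data for each stage $s$ and each $j\le N$. Stack the copies over $j$ into $\mathbf M_s$ and $\boldsymbol\xi_{s,t}$, and define

$$y^*=\sum_{s=1}^Sr_s\mathbf M_s,\qquad a_{s,t}(y)=\frac{10\sqrt K}{r_s}\langle\boldsymbol\xi_{s,t},y\rangle .$$

By (7) and the law of large numbers, with probability tending to one as $N\to\infty$,

$$\|\mathbf M_s\|\le3,\qquad\Big\|\sum_tw_t\boldsymbol\xi_{s,t}\Big\|_*\le2\|w\|_{1,2},\qquad a_{s,t}(y^*)\ge4\tag{8}$$

for all $s,t,w$. For the middle bound, note that on each block the squared norm is a quadratic form in $w$ of fixed size. Steps 2–4 assume (8). By duality,

$$\|a_s(y)-a_s(y')\|_{\infty,2}\le20\sqrt K\,\|y-y'\|/r_s.\tag{9}$$

*Step 2: the game.* Define the scale that remains to be solved by

$$P(y)=\max_s r_s\big(1-2u_n(a_s(y))\big)_+ .$$

By (9) and $k_n\ge K/2$, $P$ is $60$-Lipschitz. If $u_n(a_s(y))\le1/2$, then at least half of the coordinates of $a_s(y)$ in $B_n$ are below $2$. Hence (8) and (9) give

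$$u_n(a_s(y))\le1/2\ \Longrightarrow\ \|y-y^*\|\ge r_s/20.\tag{10}$$

Let $\zeta$ be the piecewise affine path on $[0,r_1]$ with $\zeta(0)=y^*$ and $\zeta(r_s)=\sum_{s'<s}r_{s'}\mathbf M_{s'}$. It is $6$-Lipschitz. Fix a Lipschitz function $W:\mathbb R\to[0,1]$ that equals $1$ on $[1/1200,1]$ and vanishes outside $(1/2400,2)$.

Take an even $(2\Theta^*,0)$-admissible function $\phi_*$ for the dual norm. Let $g$ be the convex conjugate of $\phi_*/(2\Theta^*)+\frac12\|\cdot\|_*^2$. The conjugate of a $\gamma$-strongly convex function has a $1/\gamma$-Lipschitz gradient. So $g$ is even and convex, $\nabla g$ is $2\Theta^*$-Lipschitz, and

$$\tfrac14\|x\|^2\le g(x)\le\tfrac12\|x\|^2.\tag{11}$$

Extend $g$ to $(\mathbb R^d)^N$ by averaging over the components. For $\{l,l'\}=\{1,2\}$ and $A=4\cdot10^6$, define

$$f^l=g\big(x^l-\zeta(P(x^{l'}))\big)+A\,g(x^l-x^{l'})+A\sum_{s=1}^Sr_s^2\,W\Big(\frac{P(x^{l'})}{r_s}\Big)\Psi\big(a_s(x^l),a_s(x^{l'})\big).\tag{12}$$

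Take $\psi(\mathbf x)=\mathbf x$ and divide $f^l$ equally among the members of cluster $l$. Every $\Omega_j$ is the centered ball of radius $1+\max\|M\|$, which depends neither on $N$ nor on the sample.

Each $f^l$ is convex and differentiable in $x^l$. At $\mathbf x^*=(y^*,y^*)$ one has $P=0$ and $G=0$, so $F(\mathbf x^*)=0$. Take $\mathbf z_0=0$ and $R_0=5$.

*Step 3: Lipschitz continuity.* The gradients of the first two terms of (12) are $C\Theta^*$-Lipschitz. By Lemma 3(1), (8) and (9), the gradient of $r_s^2\Psi$ has norm at most $Cr_s\sqrt K$ and is $CK$-Lipschitz. Its multiplier $W(P/r_s)$ is $C/r_s$-Lipschitz. At any point, at most $13$ multipliers of each cluster are nonzero.

Hence $F$ is $C(K+\Theta^*)$-Lipschitz. A suitable $C_1$ and the hypothesis on $\kappa$ give $L=\kappa/16$.

*Step 4: restricted strong monotonicity.* Put $e_l=\|x^l-y^*\|$ and $\bar P=\max_lP(x^l)$. For any $z$, convexity and (11) give

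$$\langle\nabla g(x^l-z),x^l-y^*\rangle\ge g(x^l-z)-g(y^*-z)\ge\tfrac18e_l^2-\tfrac34\|z-y^*\|^2 .$$

In (12), $\|z-y^*\|\le6\bar P$. Since $g$ is even, the two middle terms together contribute $A\langle\nabla g(x^1-x^2),x^1-x^2\rangle$. Also, $G_t>0$ implies $a_{s,t}(y^*)-a_{s,t}(x^l)\ge1$. Therefore

$$\begin{aligned}\langle F(\mathbf x),\mathbf x-\mathbf x^*\rangle\ge{}&\tfrac18(e_1^2+e_2^2)-54\bar P^2+\tfrac A4\|x^1-x^2\|^2\\&+A\sum_{l,s}r_s^2\,W\Big(\frac{P(x^{l'})}{r_s}\Big)\big|G(a_s(x^l),a_s(x^{l'}))\big|_1 .\end{aligned}\tag{13}$$

Suppose that $\bar P>0$. By symmetry, let it be attained by $x^1$ at stage $s$. Then $\bar P\le r_s$ and $u_n(a_s(x^1))<1/2$. There are three cases.

- If $\bar P\le r_s/600$, then (10) gives $e_1\ge30\bar P$, so $54\bar P^2\le e_1^2/16$.
- If $\|x^1-x^2\|\ge\bar P/120$, the third term of (13) exceeds $54\bar P^2$.
- Otherwise $P(x^2)\ge\bar P/2$, so both $P(x^1)$ and $P(x^2)$ lie in $[r_s/1200,r_s]$. Both multipliers of stage $s$ equal $1$. By Lemma 3(3), the last term is at least $Ar_s^2/3\ge54\bar P^2$.

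In every case, and also when $\bar P=0$, Assumption 3 holds with $\mu=1/16$.

*Step 5: one sign per round.* Order the pairs $(s,t)$ with $t\le T_0$ lexicographically. The *piece* $(s,t)$ consists of the stage-$s$ samples of $\omega_t$ and of $v_i$, where $t\in B_i$. The piece $(s,1)$ also contains all data of the earlier stages.

Call a profile *blind at $(s,t)$* if $|a_{s,t'}(x^l)|<1/5$ for both $l$ and all $t\le t'\le T$. This is an open condition. At such a profile $u_n(a_s(x^l))=0$, so $P(x^l)\ge r_s$, and later stages do not affect $P$. Consequently, the multipliers of the later stages vanish and $\zeta(P)$ involves only earlier stages.

By Lemma 3(4), near a profile that is blind at the $k$th pair, the costs agree with functions determined by the first $k$ pieces. These functions are obtained by dropping the later stages and setting the stage-$s$ coordinates after $t$ to zero.

Run an algorithm for $ST_0-1$ rounds, and answer round $k$ with the gradients of these truncated costs. Treat its output as a query of round $ST_0$. A query of round $k$ depends only on the algorithm's seed and the first $k-1$ pieces.

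Let $(s,t)$ be the $k$th pair, and let $t'\ge t$ lie in $B_i$. Condition on the seed, these $k-1$ pieces and the stage-$s$ samples of $v_i$. The $N$ samples of $\omega_{t'}$ remain independent uniform signs. So $a_{s,t'}(x^l)$ is an average of $N$ independent centered variables, with a bound that does not depend on $N$.

Hoeffding's inequality and a union bound over $\mathcal O(N)$ events show that, with probability tending to one, every query is blind at the pair of its round. On this event the run coincides with the run on the true game. By (10), its output is at distance at least $r_S/20>\varepsilon R_0$ from $\mathbf x^*$.

For large $N$, some sample satisfying (8) therefore makes the algorithm fail with probability above $1/2$. Finally, $T_0\ge\frac K2\sum_{i\le n_0}\sigma_i^2$ and $S\ge c\ln(1/\varepsilon)$. $\blacksquare$

### 4.2 Main Results

**Theorem 1.** *Under Assumptions 1–3, run Algorithm 1 with $\delta\le1/(200\kappa)$. Suppose that $\|\tilde F_k-F(\mathbf x_k)\|_*\le2^{-s}\mu R_0/100$ in epoch $s$. Then $\|\mathbf z_s-\mathbf x^*\|\le2^{-s}R_0$ for all $s$. In particular, for $\varepsilon\le1/2$,*

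$$\mathcal N(\kappa,\varepsilon)\le C\kappa\,\Theta\Big(\frac1{200\kappa}\Big)\ln\frac1\varepsilon .$$

**Proof.** Consider epoch $s$, with $\|\mathbf z-\mathbf x^*\|\le R=2^{-s}R_0$. Let $\Phi(\mathbf x)=\sum_j\phi(x_j-z_j)$ and

$$D_k(\mathbf u)=\Phi(\mathbf u)-\Phi(\mathbf x_k)-\langle\mathbf p_k,\mathbf u-\mathbf x_k\rangle .$$

Then $D_0(\mathbf x^*)\le\theta R^2/2$. The subgradient inequality at the midpoint of $\mathbf x_k$ and $\mathbf u$, together with (1), gives

$$D_k(\mathbf u)\ge\tfrac14\|\mathbf u-\mathbf x_k\|^2-\tfrac\delta4\|\mathbf u+\mathbf x_k-2\mathbf z\|^2.\tag{14}$$

The optimality condition of (2) gives

$$\alpha\langle2\tilde F_k-\tilde F_{k-1},\mathbf x_{k+1}-\mathbf x^*\rangle\le D_k(\mathbf x^*)-D_{k+1}(\mathbf x^*)-D_k(\mathbf x_{k+1}).$$

Put $e_k=\|\mathbf x_k-\mathbf x^*\|$, $\Sigma=\sum_{k=1}^{k_0}e_k^2$ and $Y_k=F(\mathbf x_k)-F(\mathbf x_{k-1})$, with $Y_0=0$. The exact extrapolated gradient equals $F(\mathbf x_{k+1})-Y_{k+1}+Y_k$. Sum over $k<k_0$, use Assumption 3, and write $\mathbf x_{k_0+1}=\mathbf x^*$. This yields

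$$\alpha\mu\Sigma\le\frac{\theta R^2}2-\sum_{k=0}^{k_0}D_k(\mathbf x_{k+1})-\alpha\sum_{k=1}^{k_0}\langle Y_k,\mathbf x_{k+1}-\mathbf x_k\rangle+\frac{3\alpha\mu R}{100}\sum_{k=1}^{k_0}e_k .$$

Since $\alpha L=1/4$, the term containing the $Y_k$ is at most $\frac14\sum_{k=0}^{k_0}\|\mathbf x_{k+1}-\mathbf x_k\|^2$. It is absorbed by (14). Moreover, $\|\mathbf x_k+\mathbf x_{k+1}-2\mathbf z\|^2\le4(e_k^2+e_{k+1}^2+2R^2)$. Dividing by $\alpha\mu=1/(4\kappa)$ gives

$$\Sigma\le2\kappa\theta R^2+\frac{2\Sigma+(2k_0+3)R^2}{50}+\frac3{200}(\Sigma+k_0R^2).$$

As $k_0\ge20\kappa\theta\ge20$, it follows that $\Sigma\le k_0R^2/4$. By convexity, $\|\mathbf z_{s+1}-\mathbf x^*\|\le R/2$. $\blacksquare$

**Theorem 2.** *For every norm, let $0<\delta\le1/2$, $\varepsilon\le c$ and*

$$\kappa\ge C\max\big\{\Theta^*,\ \delta^{-1}\ln^3(2\Theta(\delta)/\delta)\big\}.$$

*Then $\mathcal N(\kappa,\varepsilon)\ge c\,\kappa\,\Theta(\delta)\ln(1/\varepsilon)$, already for games with two clusters.*

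**Proof.** Apply Lemma 4 to the tree of Lemma 1. $\blacksquare$

One may take $\delta=C\ln^3(\kappa d)/\kappa$ whenever this is at most $1/2$. Theorems 1 and 2 then evaluate $\Theta(\cdot)$ at scales that differ by a polylogarithmic factor. For large $\kappa$ the difference disappears.

**Theorem 3.** *For every norm on $\mathbb R^d$, every $\kappa\ge Cd^4\ln^3(2d)$ and every $\varepsilon\le c$,*

$$\mathcal N(\kappa,\varepsilon)\asymp\kappa\,\Theta\,\ln(1/\varepsilon).$$

*Algorithm 1 attains this order with a $1$-strongly convex $\phi$ that depends only on the norm.*

**Proof.** For the upper bound, apply Theorem 1 with a $(2\Theta,0)$-admissible $\phi$. For the lower bound, apply Theorem 2 with $\delta=1/(128d^4)$, and use Lemma 2 and $\Theta,\Theta^*\le d$. $\blacksquare$

**Remark 2.** The condition $\kappa\ge\Theta^*$ is forced as soon as one agent's equilibrium strategy is interior. Let $g(z)$ be the change in its cluster's cost when that agent moves by $z$. Near zero, $g$ is convex, has an $L$-Lipschitz gradient, and is at least $\mu\|z\|^2/2$. A subsequence of $g(tz)/t^2$, as $t\to0$, converges to a function with these properties on all of $\mathbb R^d$. Its conjugate, multiplied by $L$, is $(\kappa,0)$-admissible for the dual norm.

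**Remark 3.** The factor $\Theta$ requires competition. For $h=1$, Assumption 3 gives $f(\mathbf x)-f(\mathbf x^*)\ge\mu\|\mathbf x-\mathbf x^*\|^2/2$. Let $\mathbf x_{k+1}$ minimize $\langle F(\mathbf x_k),\mathbf x\rangle+\frac L2\|\mathbf x-\mathbf x_k\|^2$ over $\Omega$. Comparison with $\mathbf x_k+(\mathbf x^*-\mathbf x_k)/(2\kappa)$ shows that the cost gap contracts by $1-1/(4\kappa)$. So $\mathcal O(\kappa\ln(\kappa/\varepsilon))$ rounds suffice in every norm.

The games (12) need not be monotone. The last theorem shows that the bound $\kappa\Theta\ln(1/\varepsilon)$ cannot be improved in general for strongly monotone games either.

**Theorem 4.** *Let $\kappa\ge C$ and $\varepsilon\le c$.*

1. *For every norm, $\mathcal N_{\rm mon}(\kappa,\varepsilon)\le C\kappa^2\ln(1/\varepsilon)$, and quadratic distance-generating functions suffice.*
2. *For every $1\le\theta\le\kappa$, there is a finite-dimensional norm, depending on $\kappa,\theta,\varepsilon$, with $\Theta\le\theta$ and $\mathcal N_{\rm mon}(\kappa,\varepsilon)\ge c\kappa\theta\ln(1/\varepsilon)$. The hard games have two agents, smooth costs and the aggregate $x^1+x^2$.*

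*Hence the supremum of $\mathcal N_{\rm mon}(\kappa,\varepsilon)$ over all norms and dimensions has order $\kappa^2\ln(1/\varepsilon)$.*

**Proof.** For statement 1, let $E_j$ be the linear span of $\Omega_j-\Omega_j$, and fix the other agents' strategies. By Rademacher's theorem, $F_j$ is differentiable along $E_j$ at some relative interior point of $\Omega_j$. There,

$$\mu\|z\|^2\le\langle DF_j\,z,z\rangle\le L\|z\|^2\qquad(z\in E_j).$$

So $E_j$ has a quadratic $(\kappa,0)$-admissible function. One can be selected from the norm and $\Omega_j$ alone. The proof of Theorem 1 allows each agent its own function on $E_j$, and this gives statement 1.

For statement 2, put $K=\kappa/70\ge2$, replace $\theta$ by $\min\{\theta,K\}$, and set

$$\gamma=\frac1{K\theta},\qquad\bar k=\Big\lfloor\frac{\ln(1/\varepsilon)}{2\gamma}\Big\rfloor,\qquad T=\bar k+\Big\lceil\frac1\gamma\Big\rceil .$$

*Step 1: the norm.* Index the coordinates by the nonempty words of length at most $T$ over an alphabet of size $b$. For a word $\pi$ of length $t\ge0$, let $\pi_i$ be its prefix of length $i$. With $x_{\pi_0}=0$, define

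$$(J_\pi x)_{\pi_i}=(1+\gamma)x_{\pi_i}-x_{\pi_{i-1}}\quad(1\le i\le t),\qquad(J_\pi x)_v=x_v/K\quad\text{for all other }v.$$

Write $y_i=x_{\pi_i}$, $y_0=y_{t+1}=0$ and $\dot y_i=y_i-y_{i-1}$. Then

$$\langle J_\pi x,x\rangle=\tfrac12|\dot y|^2+\gamma|y|^2+\tfrac1K\big(|x|^2-|y|^2\big).\tag{15}$$

Let the unit ball of $\|\cdot\|$ be the convex hull of all the ellipsoids $\{\langle J_\pi x,x\rangle\le1\}$, including that of the empty word. Then

$$\langle J_\pi x,x\rangle\ge\|x\|^2,\qquad\gamma|x|^2\le\|x\|^2\le|x|^2/K.\tag{16}$$

In particular, $|x|^2/(2K)$ is $(\theta,0)$-admissible.

Next, it is shown that

$$|\langle J_\pi x,x'\rangle|\le17K\|x\|\|x'\|.\tag{17}$$

It suffices to take $x$ and $x'$ in two of the ellipsoids. Let $x$ lie in that of a word whose longest common prefix with $\pi$ has length $k$. Let $y$ be the restriction of $x$ to $\pi$, as above. Formula (15) for that word gives

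$$|y|\le K,\qquad\sum_{i\le k}\dot y_i^2\le2,\qquad\sum_{i>k}y_i^2\le K .$$

Thus $y_k^2=\sum_{i\le k}\dot y_i(y_i+y_{i-1})\le3K$, and $|\dot y|^2\le2+2y_k^2+4K\le11K$.

Define $y'$ and $k'$ from $x'$ in the same way. If $k\ge k'$, splitting the sum at $k$ gives

$$\Big|\sum_i\dot y_iy'_i\Big|\le\sqrt2K+\sqrt{11}K\le5K .$$

If $k<k'$, the identity $\sum_i\dot y_iy_i'+\sum_i\dot y'_iy_i=\sum_i\dot y_i\dot y_i'$ gives the bound $16K$. The remaining diagonal part of $J_\pi$ contributes at most $|x||x'|/K\le K$. This proves (17).

*Step 2: the game.* Let $H_\pi$ and $Z_\pi$ be the symmetric and skew parts of $J_\pi$, and put

$$Q_\pi(x,x')=\tfrac12\langle H_\pi x,x\rangle+\langle Z_\pi x',x\rangle .$$

By (16) and (17), the game with costs $Q_\pi(x^l,x^{l'})$ is $1$-strongly monotone and $34K$-Lipschitz. It remains to hide $\pi$.

For $\nu>0$, choose a smooth nondecreasing $\vartheta:[0,\infty)\to[0,1]$ such that:

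- $\vartheta(R)=1$ for $R\ge\frac12(1+\gamma)^{-2T}$;
- $\vartheta(R)=0$ for $R\le4r^2$, for some $r>0$;
- $|R\vartheta'(R)|\le\nu$ and $|R^2\vartheta''(R)|\le\nu$.

A sufficiently slow step in $\ln R$ has these properties. By rescaling a fixed function, choose a smooth $\beta$ that vanishes on $[-r,r]$ and is the identity outside $[-2r,2r]$.

For a word $\pi$ of length $T$, put $R_t=\sum_l\sum_{i\ge t}\beta(x^l_{\pi_i})^2$ and

$$f^l=Q_{\pi_1}(x^l,x^{l'})-x^l_{\pi_1}+\sum_{t=1}^{T-1}\vartheta(R_t)\,(Q_{\pi_{t+1}}-Q_{\pi_t})(x^l,x^{l'}).\tag{18}$$

Both strategy sets are the centered ball of radius $2$. The game is aggregative because $x^{l'}=\psi-x^l$.

The numbers $\vartheta(R_t)$ are nonincreasing in $t$. With them frozen, the Jacobian of $F$ is a convex combination of the Jacobians of the games $Q_{\pi_t}$.

The quadratic form $q=Q_{\pi_{t+1}}-Q_{\pi_t}$ has bounded coefficients and involves only the coordinates $\pi_t,\pi_{t+1}$. Where a derivative of $\vartheta$ is nonzero at $R_t$, these coordinates have modulus at most $\sqrt{R_t}$. There,

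$$|q|\le CR_t,\qquad|\nabla q|+|\nabla R_t|\le C\sqrt{R_t},\qquad|\nabla^2R_t|\le C .$$

So the true Jacobian differs from the frozen one by at most $C\nu T$ in Euclidean operator norm. Choose $\nu$ so that this is at most $\gamma/2$. By (16), the game is $\frac12$-strongly monotone and $35K$-Lipschitz. In particular, $f^l$ is convex in $x^l$.

Let $y^*_{\pi_i}=(1+\gamma)^{-i}$, with all other coordinates zero. Then $J_\pi y^*$ is the unit vector at $\pi_1$, and every $\vartheta(R_t)$ equals $1$ near $(y^*,y^*)$. So this profile is the NE. By (16), $\|y^*\|\le1$, and one may take $\mathbf z_0=0$ and $R_0=2$.

*Step 3: one letter per round.* Draw $\pi$ uniformly. Suppose that a query has $|x^l_{\pi_i}|<r$ for both $l$ and all $i\ge k$. Near it, the costs (18) are determined by $\pi_k$.

A feasible strategy has at most $4K^2/r^2$ coordinates of modulus at least $r$, and $r$ does not depend on $b$. Given $\pi_{k-1}$, each $\pi_i$ with $i\ge k$ is uniform over at least $b$ words.

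Take $b$ large and repeat the simulation argument in Step 5 of Lemma 4. With probability above $1/2$, the output after $\bar k$ rounds has $|x^1_{\pi_i}|<r\le y^*_{\pi_i}/2$ for all $i>\bar k$. By (16), its error is at least

$$\tfrac12\sqrt{\gamma(T-\bar k)}\,(1+\gamma)^{-T}\ge\tfrac12e^{-2}\sqrt\varepsilon>\varepsilon R_0 .$$

Since $\bar k\ge c\kappa\theta\ln(1/\varepsilon)$, statement 2 follows. $\blacksquare$

## 5. Examples

For the $\ell_p$ norms, explicit trees give the exact order under weaker conditions on $\kappa$ than in Theorem 3. Let $d\ge2$ and $\varepsilon\le c$.

**The case $1\le p\le2$.** Put $q=\max\{p,1+1/\log_2d\}$. The $\ell_p$ and $\ell_q$ norms differ by a factor of at most $2$. The function $\|x\|_q^2/2$ is $(q-1)$-strongly convex in $\ell_q$ (Ball et al., 1994). Hence $\Theta\le4/(q-1)$.

Let $n=\lfloor1/(q-1)\rfloor$, and label $2^n$ coordinates by sign strings. Let $M$ be the unit vector labelled $(\eta_1,\dots,\eta_n)$, and put $v_i=\mathbb E[\eta_iM\mid\eta_1,\dots,\eta_{i-1}]$. Then $\|v_i\|_p=2^{-(n-i+1)(1-1/p)}\ge1/2$. Lemma 4 and Theorem 1 give

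$$\mathcal N(\kappa,\varepsilon)\asymp\kappa\min\Big\{\frac1{p-1},\ln d\Big\}\ln\frac1\varepsilon\qquad\text{for }\kappa\ge Cd .$$

Thus the familiar factor $\ln d$ of mirror descent in $\ell_1$ is unavoidable.

**The case $2\le p\le\infty$.** The function $|x|^2/2$ gives $\Theta\le d^{1-2/p}$. The previous case gives $\Theta^*\le C\ln d$. Let $v_i$ be $d^{-1/p}$ times the $i$th unit vector, and let $M=\sum_{i\le d}\eta_iv_i$. Then

$$\mathcal N(\kappa,\varepsilon)\asymp\kappa\,d^{1-2/p}\ln\frac1\varepsilon\qquad\text{for }\kappa\ge Cd^{2/p}\ln^3(2d).$$

In this range, no algorithm improves on the order attained with Euclidean projections.

For $p=\infty$ and large $\kappa$, take $d=\lceil\exp(c\kappa^{1/3})\rceil$. Restricted strongly monotone games then require at least $\exp(c\kappa^{1/3})$ rounds. By Theorem 4, strongly monotone games never require more than $C\kappa^2\ln(1/\varepsilon)$ rounds in any norm.

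## 6. Conclusion

For large, ill-conditioned multi-cluster games under restricted strong monotonicity, the gradient complexity has been determined in every norm up to universal constants. It is attained by restarted mirror descent with gradient extrapolation and a nearly best distance-generating function. For strongly monotone games, the worst case over all norms has also been determined.

Several questions remain open: the complexity of strongly monotone games in each fixed norm, the polylogarithmic gap in scale between Theorems 1 and 2, and lower bounds for aggregates of fixed low dimension. The cost of computing a nearly best distance-generating function for a general norm has not been addressed.
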